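\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}
\DeclareMathOperator{\PoA}{PoA}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\Oh}{\mathcal{O}}

\title{The Price of Anarchy in Multilevel Network Games:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multilevel network game of Abshoff, Cord-Landwehr, Jung, and Skopalik, each of the $n$ nodes of a connected graph may pay $\alpha$ to become a gateway, and gateways reach one another at no cost.
For the SUM-game, their main theorem states that the price of anarchy is $1$ for $\alpha<1$, is $\Theta(n/\sqrt\alpha)$ for $1\le\alpha\le n-1$, is $\Oh(\sqrt\alpha)$ for $n-1<\alpha<n(n-1)$, and is $1$ for $\alpha\ge n(n-1)$.
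We derive the first three statements from one estimate and one family of graphs.
The fourth statement is false.
We show that the correct value is $\Theta(\min\{\sqrt\alpha,\,n^{3/2}/\sqrt\alpha\})$ for $n\le\alpha\le n^3$, and $1$ for $\alpha\ge n^3$.
Their bound $\Theta(1+n/\sqrt\alpha)$ for the MAX-game with $\alpha\ge1$ then follows from the same graphs and a reduction to the SUM-game.
\end{abstract}

\section{Introduction}
A node that buys access to a fast backbone also shortens the routes of the nodes around it.
A selfish node ignores this benefit, so a network can be stable while having far too few access points.
Abshoff, Cord-Landwehr, Jung, and Skopalik \cite{ACJS} proposed a game that models this effect, and bounded the resulting loss.
We give a shorter proof of their bounds and repair the range in which the stated bound fails.

\paragraph{Model and Notations.}
Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, hop distance $d$, and diameter $D$, and let $\alpha>0$.
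A strategy profile is a non-empty set $S\subseteq V$ of \emph{gateways}.
It determines the communication distances
\[
  \delta_S(u,v):=\min\{d(u,v),\ d(u,S)+d(v,S)\}.
\]
Node $v$ pays $\sum_u\delta_S(v,u)$ in the \emph{SUM-game} and $\max_u\delta_S(v,u)$ in the \emph{MAX-game}, plus $\alpha$ if $v\in S$.
The social cost $c(S)$ is the total paid by all nodes, and $\OPT$ is its minimum over all profiles.
A non-gateway may \emph{open}, that is, join $S$.
A gateway may \emph{close}, unless it is the only one.
A profile is a Nash equilibrium (NE) if no such move strictly lowers the cost of the moving node.

Two consequences of the definition are used throughout.
If $|S|=1$, then $\delta_S=d$.
If $v$ opens, then no distance grows, and the distance from $v$ to $u$ becomes $\min\{d(v,u),d(u,S)\}$.

\paragraph{Our Questions.}
For given $n$ and $\alpha$, the \emph{price of anarchy} (PoA) \cite{KP} is the largest ratio $c(S)/\OPT$ over all connected $n$-node graphs and all their equilibria $S$.
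We ask for its order of magnitude, and for a short way to obtain it.
All hidden constants are absolute, and asymptotic lower bounds assume $n\ge6$.

\paragraph{Related Work.}
The game descends from the network creation games of Fabrikant et al.\ \cite{FLMPS} and Demaine et al.\ \cite{DHMZ}, where nodes buy edges in order to lower the sum or the maximum of their distances, respectively.

The closest work is \cite{ACJS}, whose results we number as in the arXiv version.
Its Theorem~2.11 consists of the four statements on the SUM-game quoted in the abstract.
The proof takes six lemmas (2.3 and 2.12--2.16).
It determines the optimum for $\alpha\le n-1$, proves the upper bound separately in five ranges of $\alpha$, and optimizes over the number of gateways in one of them.
For the lower bound it uses a clique, a star, or a subdivided star, depending on $\alpha$.
The MAX-game (Theorem~3.4) has an independent proof, with a second optimization and a fourth graph.
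Variants of network creation games are also the subject of Cord-Landwehr's dissertation \cite{CL}, whose full text we were unable to consult.
We know of no proof simpler than that of \cite{ACJS}, and of no earlier correction.

Several ideas below are borrowed.
That equilibrium distances are $\Oh(\sqrt\alpha)$, because a shortcut saves a quadratic amount along a path, goes back to \cite{FLMPS} and was applied to gateways in \cite{ACJS}.
From \cite{ACJS} we also take the equilibria with a lone gateway at the end of a path, the use of three such paths in the MAX-game, the comparison with evenly spaced gateways, and the idea of bounding $\OPT$ along a diametral path.
We prove everything that we use.

\paragraph{Our Results.}
Theorem~\ref{thm:sum}(a) contains the first three statements of \cite[Theorem~2.11]{ACJS} at full strength, and its entire proof is Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
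The first lemma compares costs node by node.
This covers all three ranges at once and never counts gateways.
The second lemma joins three paths by a triangle instead of a center node, which removes the special cases for small $\alpha$.

The fourth statement cannot be proved, because it is false: at $\alpha=n(n-1)$ the PoA is $\Theta(\sqrt n)$.
Theorem~\ref{thm:sum}(b) replaces it by a tight bound.
It also shows that the order $\Theta(\sqrt\alpha)$, announced in the abstract of \cite{ACJS} for all $n-1<\alpha<n(n-1)$, is correct in that range exactly when $\alpha=\Oh(n^{3/2})$.

For the MAX-game, Theorem~\ref{thm:max} recovers \cite[Theorem~3.4]{ACJS} in full without any further construction.
For $\alpha<1$ it gives $\Theta(n/\alpha)$, which corrects the value $1$ stated in \cite[Section~3.2]{ACJS}.

\section{The SUM-Game}
This section is devoted to the following theorem.

\begin{theorem}
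\label{thm:sum}
The PoA of the SUM-game is
\begin{enumerate}
\item[(a)] $1$ for $0<\alpha<1$, $\Theta(n/\sqrt\alpha)$ for $1\le\alpha\le n$, and $\Oh(\sqrt\alpha)$ for $n-1<\alpha\le n^2$;
\item[(b)] $\Theta(\min\{\sqrt\alpha,\,n^{3/2}/\sqrt\alpha\})$ for $n\le\alpha\le n^3$, and $1$ for $\alpha\ge n^3$.
\end{enumerate}
\end{theorem}

\subsection{Price of Anarchy}
The first lemma gives all upper bounds in (a), and the second gives the lower bound.

\begin{lemma}
\label{lem:upper}
In the SUM-game, $\PoA=1$ for $\alpha<1$, and
\[
  \PoA\le\frac{5n\sqrt\alpha}{\min\{\alpha,n-1\}}\qquad\text{for }1\le\alpha\le n^2.
\]
\end{lemma}
\begin{proof}
In any profile, a gateway pays at least $\alpha$ and a non-gateway at least $n-1$.
Thus $\OPT\ge n\min\{\alpha,n-1\}$.

Let $S$ be a NE, let $v\notin S$, and let $v=v_0,\dots,v_r$ be a shortest path from $v$ to $S$.
The communication distance from $v$ to $v_i$ is $i$, and it would be at most $r-i$ if $v$ opened.
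As opening is not profitable,
\[
  \alpha\ \ge\sum_{r/2<i\le r}(2i-r)\ =\ r+(r-2)+\cdots\ \ge\ \max\{1,r^2/4\}.
\]
For $\alpha<1$ this is impossible, so the only NE is $S=V$, and its cost $n\alpha$ is optimal.
For $1\le\alpha\le n^2$, every node is within distance $2\sqrt\alpha$ of $S$.
Hence every node pays at most $\alpha+4n\sqrt\alpha\le5n\sqrt\alpha$.
\end{proof}

For an integer $1\le L\le n/6$, we define a graph $H_L$ (see Figure~\ref{fig:H}).
Take three disjoint paths of $L$ nodes each, called \emph{arms}, and join their first nodes into a triangle.
The nodes along an arm have \emph{depths} $h=0,\dots,L-1$.
Call one arm $P$ and its last node $s$.
Replace the last nodes of the other two arms, one after the other, by cliques $A$ and $B$ whose nodes inherit the arm, depth, and neighbors of the replaced node.
Choose $|A|$ and $|B|$ as equal as possible so that there are $n$ nodes in total.
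Then $|A|+|B|=n-3L+2$, so $|A|,|B|\ge n/4$.
(The graph $H_1$ is complete.)

Nodes $u,v$ on different arms are at distance $h(u)+h(v)+1$, and nodes on the same arm are at distance at most $L$.
In both cases
\begin{equation}
\label{eq:dist}
  d(u,v)\le L+h(u).
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[
  dot/.style={circle,draw,fill=white,minimum size=6pt,inner sep=0pt},
  bag/.style={circle,draw,fill=black!10,minimum size=26pt}]
\node[dot,fill=black,label=left:$s$] (s) at (-3,0) {};
\node[dot] (p2) at (-2,0) {};
\node[dot] (p1) at (-1,0) {};
\node[dot] (p0) at (0,0) {};
\node at (-1.5,0.4) {$P$};
\node[dot] (a0) at (0.9,0.6) {};
\node[dot] (a1) at (1.9,0.6) {};
\node[dot] (a2) at (2.9,0.6) {};
\node[bag] (A) at (4.2,0.6) {$A$};
\node[dot] (b0) at (0.9,-0.6) {};
\node[dot] (b1) at (1.9,-0.6) {};
\node[dot] (b2) at (2.9,-0.6) {};
\node[bag] (B) at (4.2,-0.6) {$B$};
\draw (s)--(p2)--(p1)--(p0)--(a0)--(a1)--(a2);
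\draw (p0)--(b0)--(b1)--(b2);
\draw (a0)--(b0);
\draw[ultra thick] (a2)--(A);
\draw[ultra thick] (b2)--(B);
\end{tikzpicture}
\caption{The graph $H_4$ with gateway $s$. A thick line stands for edges to all nodes of a clique.}
\label{fig:H}
\end{figure}

\begin{lemma}
\label{lem:lower}
Let $n\ge6$, $\alpha\ge1$, and $L:=\lfloor\min\{\sqrt\alpha,n/6\}\rfloor$.
In the SUM-game on $H_L$, the profile $\{s\}$ is a NE of cost at least $n^2L/8$.
In particular, $\PoA=\Omega(n/\sqrt\alpha)$ for $1\le\alpha\le n$.
\end{lemma}
\begin{proof}
If $v$ opens, it saves $\max\{0,\,d(v,u)-d(s,u)\}$ on its distance to $u$.
For $u\notin P$ we have $d(s,u)=L+h(u)$, so by \eqref{eq:dist} nothing is saved.
For $u\in P$ we have $d(s,u)=L-1-h(u)$, so at most $2h(u)+1$ is saved.
The total is at most $1+3+\dots+(2L-1)=L^2\le\alpha$, and $\{s\}$ is a NE.

The distances between $A$ and $B$ alone cost $2|A||B|(2L-1)\ge n^2L/8$.
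For the last claim, use $L\ge\min\{\sqrt\alpha,n\}/12$ and $\OPT\le c(V)=n\alpha$.
\end{proof}

This completes the proof of Theorem~\ref{thm:sum}(a).

\subsection{Price of Anarchy for Large Prices}
A small example already refutes the claim that $\PoA=1$ for $\alpha\ge n(n-1)$.
Take the path with $n=9$ nodes and $\alpha=72$.
No node has distance sum above $36$, so a single gateway is a NE, and it costs $72+240=312$.
Making the two ends the gateways costs only $144+160=304$.
The proof of \cite[Lemma~2.16]{ACJS} takes the cost of a single gateway to be $\alpha+n(n-1)$, which is true only in complete graphs.

To obtain the correct bound we need a second estimate of the optimum.

\begin{lemma}
\label{lem:opt}
In the SUM-game with $\alpha\ge n$, every profile $T$ has $c(T)\ge D\sqrt{n\alpha}/6$.
\end{lemma}
\begin{proof}
Let $\rho:=\sqrt{\alpha/n}\ge1$, and fix a shortest path $Q$ of length $D$ and a node $v\in V$.
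If $\delta_T(v,u)\le\rho$, then $u$ lies in a $d$-ball of radius $\rho$ around a node of $T\cup\{v\}$.
There are at most $2|T|$ such balls.
Each contains at most $2\rho+1\le3\rho$ nodes of $Q$, because $Q$ is a shortest path.
Hence $\sum_u\delta_T(v,u)\ge\rho\,(D-6\rho|T|)$.
Summing over $v$ and using $n\rho^2=\alpha$, we get
\[
  6c(T)\ \ge\ 6\alpha|T|+\sum_{v,u}\delta_T(v,u)\ \ge\ n\rho D\ =\ D\sqrt{n\alpha}.
\]
\end{proof}

\begin{lemma}
\label{lem:upperLarge}
In the SUM-game, $\PoA\le1+6n^{3/2}/\sqrt\alpha$ for $\alpha\ge n$, and $\PoA=1$ for $\alpha\ge n^3$.
\end{lemma}
\begin{proof}
A non-gateway pays at most $nD$.
In a NE $S$, so does every gateway that is allowed to close.
Hence $c(S)\le\alpha+n^2D$, and the first claim follows from $\OPT\ge\alpha$ and Lemma~\ref{lem:opt}.

For $\alpha\ge n^3$, no node gains by opening, so equilibria exist, and $\OPT\le c(S)<2\alpha$.
Thus all equilibria and all optima have exactly one gateway.
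All such profiles have the same cost.
\end{proof}

For the matching lower bound we return to $H_L$.
Given an integer $\rho\ge1$, let $T_\rho$ contain, from each arm, one node at each of the non-negative depths $L-1,\,L-1-\rho,\,L-1-2\rho,\dots$
Then
\begin{equation}
\label{eq:cover}
  |T_\rho|\le3+3L/\rho\qquad\text{and}\qquad d(v,T_\rho)\le\rho\ \text{ for all }v.
\end{equation}

\begin{lemma}
\label{lem:lowerLarge}
In the SUM-game, $\PoA=\Omega(\min\{\sqrt\alpha,\,n^{3/2}/\sqrt\alpha\})$ for $n\le\alpha\le n^3$.
\end{lemma}
\begin{proof}
Take $L$ and the NE of Lemma~\ref{lem:lower}, and let $\rho:=\lceil\sqrt{\alpha/n}\,\rceil\le2\sqrt{\alpha/n}$.
The nodes of $A\cup B$ are within distance $1$ of $T_\rho$, and there are fewer than $3L$ other nodes.
So by \eqref{eq:cover},
\[
  c(T_\rho)\le\alpha|T_\rho|+2n\sum_v d(v,T_\rho)
  \le3\alpha+\frac{3L\alpha}{\rho}+2n(n+3L\rho)
  =\Oh\bigl(n^2+L\sqrt{n\alpha}\bigr).
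\]
The term $3\alpha$ is absorbed because $\sqrt{\alpha/n}\le\min\{\sqrt\alpha,n\}\le12L$.
The NE costs at least $n^2L/8$, so $\PoA=\Omega(\min\{L,\,n^{3/2}/\sqrt\alpha\})$.
The claim follows from $12L\ge\min\{\sqrt\alpha,n\}$ and $n\ge n^{3/2}/\sqrt\alpha$.
\end{proof}

Theorem~\ref{thm:sum}(b) follows: the upper bound is Lemma~\ref{lem:upper} for $\alpha\le n^{3/2}$ and Lemma~\ref{lem:upperLarge} for $\alpha\ge n^{3/2}$, and the lower bound is Lemma~\ref{lem:lowerLarge}.

\section{The MAX-Game}
From here on, $c$ and $\OPT$ refer to the MAX-game.

\begin{theorem}
\label{thm:max}
The PoA of the MAX-game is $\Theta(1+n/\sqrt\alpha)$ for $\alpha\ge1$, and $\Theta(n/\alpha)$ for $0<\alpha<1$.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
In a NE $S$, every node other than a sole gateway pays at most $D$, so $c(S)\le\alpha+nD$.
Let $\alpha\ge1$.
A maximum is at least an average, so $n\,c(T)$ is at least the cost of $T$ in the SUM-game with price $n\alpha$.
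Lemma~\ref{lem:opt} therefore gives $\OPT\ge D\sqrt\alpha/6$.
Together with $\OPT\ge\alpha$, this yields $\PoA\le1+6n/\sqrt\alpha$.
For $\alpha<1$, every node pays at least $\alpha$ in every profile, so $\OPT=c(V)=n\alpha$ and $\PoA\le n/\alpha$.

\emph{Lower bound.}
Take $H_L$ with $L:=\lfloor n/6\rfloor$ and the profile $\{s\}$.
Given $v$, choose $u\in A\cup B$ on an arm that does not contain $v$.
By \eqref{eq:dist}, $d(v,u)=L+h(v)$ is the largest distance from $v$.
Opening $v$ does not shorten it, since $d(s,u)=2L-1\ge d(v,u)$.
So for every $\alpha$, the profile $\{s\}$ is a NE of cost at least $nL=\Omega(n^2)$.
For $\alpha<1$, compare this with $\OPT=n\alpha$.
For $1\le\alpha\le n^2$, use \eqref{eq:cover} with $\rho:=\lceil\sqrt\alpha\,\rceil$ to get
\[
  \OPT\le c(T_\rho)\le3\alpha+3L\alpha/\rho+2n\rho=\Oh(n\sqrt\alpha).
\]
For $\alpha>n^2$, the bound $\PoA\ge1$ suffices.
\end{proof}

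\section{Conclusion and Future Work}
The graphs $H_L$ with a single gateway are worst-case instances, up to constant factors, for both games whenever $\alpha\ge1$.
In the SUM-game the PoA is not monotone in $\alpha$.
Its order falls from $n$ at $\alpha=1$ to $\sqrt n$ at $\alpha=n$, rises to $n^{3/4}$ at $\alpha=n^{3/2}$, and falls to $1$ at $\alpha=n^3$.

Our upper bounds hold for every equilibrium, but they do not say whether a given graph has one.
The existence questions raised in \cite{ACJS} are not addressed here.

\begin{thebibliography}{9}
\bibitem{ACJS}
S.~Abshoff, A.~Cord-Landwehr, D.~Jung, and A.~Skopalik.
Multilevel network games.
In \emph{Proc.\ 10th International Conference on Web and Internet Economics (WINE)}, 2014, pp.~435--440.
Full version: arXiv:1409.5383.

\bibitem{CL}
A.~Cord-Landwehr.
\emph{Selfish Network Creation: On Variants of Network Creation Games}.
Dissertation, Paderborn University, 2016.

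\bibitem{DHMZ}
E.~D. Demaine, M.~Hajiaghayi, H.~Mahini, and M.~Zadimoghaddam.
The price of anarchy in network creation games.
\emph{ACM Transactions on Algorithms} 8(2), Article~13, 2012.

\bibitem{FLMPS}
A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou, and S.~Shenker.
On a network creation game.
In \emph{Proc.\ 22nd ACM Symposium on Principles of Distributed Computing (PODC)}, 2003.

\bibitem{KP}
E.~Koutsoupias and C.~H. Papadimitriou.
Worst-case equilibria.
In \emph{Proc.\ 16th Symposium on Theoretical Aspects of Computer Science (STACS)}, 1999.
\end{thebibliography}

\end{document}
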